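# Modal Ranking is Uniquely Robust: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caragiannis, Procaccia, and Shah proved that a generalized scoring rule with no holes recovers the ground truth under every monotone noise model if and only if it returns the most frequent input ranking whenever that ranking is unique. Their argument relies on the multivariate central limit theorem and on solid angles of convex cones. We prove the same theorem, randomized rules included, with the weak law of large numbers as the only tool. We also obtain their two companion impossibility results from a single example.

## 1. Introduction

When a crowd is asked to rank alternatives by quality, each answer can be treated as a noisy copy of one correct ranking. The designer of such a system rarely knows how the noise is distributed, and would like a voting rule that finds the correct ranking regardless, once there are enough votes.

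Caragiannis, Procaccia, and Shah (2014), henceforth CPS, identified such a rule. The *modal ranking* rule returns the ranking submitted most often. It succeeds whenever the probability of a vote decreases with its distance from the truth, in any metric. Their main theorem says that, up to tie-breaking, no other generalized scoring rule with "no holes" does so.

The difficulty lies in uniqueness. Robustness concerns large random profiles, whereas the conclusion concerns every finite profile with a unique most frequent vote, including those that lie exactly on a decision boundary of the rule. CPS bridge this gap by studying the Gaussian fluctuations of a sample around the boundary. Our goal is to

> *... prove the uniqueness theorem without analyzing any fluctuations.*

### 1.1 Overview of Results

A generalized scoring rule cuts the simplex of vote frequencies into regions by finitely many hyperplanes, and is constant on each region. The no holes property says that if all interior regions next to a point $x$ output the same ranking, then so does $x$. It therefore suffices to show that each of these regions outputs the mode of $x$.

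CPS draw votes from $x$ itself. They must then show that the sample reaches *every* neighboring interior region with probability bounded away from zero. This calls for a limiting Gaussian, real closures of the regions, and positivity of their solid angles, with unanimous profiles and profiles off the hyperplanes treated separately.

We use a different noise model for each region, drawing votes from a point $y$ *inside that region*. If $y$ is close to $x$, it has the same mode. The sample then stays in the region with probability tending to one, so robustness determines the output there. This proves the theorem with no case analysis (Theorem 1 in Section 3). In Section 4 we give a short proof that two other families, the PM-c and PD-c rules, contain no robust rule (Theorem 2).

### 1.2 Related Work

The closest work is that of CPS, whose proof of Theorem 1 is the only earlier one we know. Our Theorems 1 and 2 are Theorems 1 and 3 in the extended version of their paper, and the easy direction of Theorem 1 is proved here as it is there. The statement of our Lemma 1 is their Lemma 7. We prove it with one formula that replaces both that lemma's construction and the separate construction in their main proof. CPS already argue by concentration when no hyperplane passes through the given profile. Our observation is that, after moving the sampling distribution, this is the only case one needs.

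Monotone-robustness and the PM-c and PD-c families come from Caragiannis, Procaccia, and Shah (2013). Generalized scoring rules are due to Xia and Conitzer (2008), and their description by hyperplanes to Mossel, Procaccia, and Rácz (2013). Xia (2014) characterizes the rules in a related class that are consistent estimators for a given ranking model. Caragiannis, Kaklamanis, Karanikolas, and Krimpas (2020) prove an analogous uniqueness theorem for approval-based committee elections. They too use only concentration, applying Hoeffding's inequality to a noise model under which a wrong committee has a strictly higher expected score, but their construction is specific to rules that maximize an approval-based score. Our proofs do not invoke any of these results.

## 2. Preliminaries

We write $\mathcal{L}(A)$ for the set of rankings of a set $A$ of $m$ alternatives. A *profile* $\pi$ is a nonempty finite sequence of rankings, called votes, and $x^\pi_\sigma$ is the fraction of its votes that equal $\sigma$. The vector $x^\pi$ belongs to the set $\Delta$ of probability distributions over $\mathcal{L}(A)$ with rational coordinates. A distribution $y$ has *unique mode* $\sigma^*$ if $y_{\sigma^*}>y_\sigma$ for all $\sigma\neq\sigma^*$.

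**Voting rules.** A (randomized) *rule* $r$ assigns a distribution over rankings to each profile. It is a *generalized scoring rule (GSR)* if, for some $f:\mathcal{L}(A)\to\mathbb{R}^k$, the distribution assigned to $(\sigma_1,\ldots,\sigma_n)$ depends only on the weak order of the $k$ coordinates of $\sum_t f(\sigma_t)$.

**Noise models.** A *noise model* $G$ specifies, for each ground truth $\tau\in\mathcal{L}(A)$, a distribution $G(\tau)$ that produces the vote $\sigma$ with probability $\Pr_G[\sigma;\tau]$. As in CPS, probabilities may be zero. Given a metric $d$ on $\mathcal{L}(A)$, the model is *$d$-monotone* if, for all $\sigma,\sigma',\tau$,

$$\Pr\nolimits_G[\sigma;\tau]\geq\Pr\nolimits_G[\sigma';\tau]\iff d(\sigma,\tau)\leq d(\sigma',\tau).$$

**Robustness.** A rule $r$ is *monotone-robust* with respect to $d$ if $\Pr[r(\pi_n)=\tau]\to1$ for every $d$-monotone $G$ and every $\tau$, where $\pi_n$ consists of $n$ independent samples from $G(\tau)$.

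**The law of large numbers.** Let $\pi_n$ consist of $n$ independent samples from a distribution $y$, and let $H(x)=\sum_\sigma w_\sigma x_\sigma$ be a linear function with real coefficients. Then $H(x^{\pi_n})$ is an average of $n$ bounded i.i.d. variables with mean $H(y)$. By the weak law of large numbers,

$$H(y)\neq0\quad\Longrightarrow\quad\Pr\big[\operatorname{sgn}H(x^{\pi_n})=\operatorname{sgn}H(y)\big]\to1.\tag{1}$$

By the union bound, this holds simultaneously for any finite collection of such functions.

## 3. Uniqueness Follows from the Law of Large Numbers

The no holes property is phrased geometrically, so we first recall that language.

**Definition 1** (Hyperplane Rules)**.** Let $H_1,\ldots,H_l$ be linear functions, called *hyperplanes*. They partition $\Delta$ into *regions*: two points share a region if each $H_i$ has the same sign ($+$, $0$, or $-$) at both. A rule is a *hyperplane rule* for $H_1,\ldots,H_l$ if its output distribution on $\pi$ depends only on the region containing $x^\pi$.

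Every GSR is a hyperplane rule, since the comparison between coordinates $i$ and $j$ of its total score is the sign of $\sum_\sigma(f_i(\sigma)-f_j(\sigma))\,x^\pi_\sigma$.

For $x\in\Delta$, let $\mathcal{S}(x)$ be the set of points of $\Delta$ whose support is contained in that of $x$. A region $K$ is an *interior region adjacent to $x$* if

- every hyperplane that vanishes on $K$ vanishes on all of $\mathcal{S}(x)$, and
- every neighborhood of $x$ meets $K\cap\mathcal{S}(x)$.

**Definition 2** (No Holes Property)**.** A hyperplane rule $r$ has *no holes* if the following holds for every profile $\pi$ and ranking $\sigma$: if $r$ gives $\sigma$ probability 1 on each interior region adjacent to $x^\pi$, then $\Pr[r(\pi)=\sigma]=1$.

Two points about this definition deserve mention. First, a GSR can be described by many sets of hyperplanes, and we need the property for only one of them. Second, CPS call a region interior when no hyperplane vanishes on it, but in their proof they first discard the hyperplanes that vanish on $\mathcal{S}(x)$. We have built that convention into the definition. Without it, fewer regions count as interior and the no holes property only becomes stronger, so the theorem below covers both readings.

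**Theorem 1** (CPS)**.** *For a possibly randomized GSR $r$ with no holes, the following are equivalent.*

*(a) The rule $r$ is monotone-robust with respect to every metric.*

*(b) Whenever $x^\pi$ has a unique mode $\sigma^*$, we have $\Pr[r(\pi)=\sigma^*]=1$.*

To apply (a), we need a supply of monotone noise models.

**Lemma 1.** *If a distribution $y$ has unique mode $\sigma^*$, then $y=G(\sigma^*)$ for some metric $d$ and some $d$-monotone noise model $G$.*

*Proof.* Let $p=y_{\sigma^*}$. Set $d(\sigma,\sigma)=0$ and

$$d(\sigma,\tau)=p-\min(y_\sigma,y_\tau)\qquad\text{for }\sigma\neq\tau.$$

This is symmetric, and it is positive for $\sigma\neq\tau$ because the mode is unique. If $\sigma,\tau,\rho$ are distinct and, say, $y_\sigma\leq y_\tau$, then $d(\sigma,\tau)=p-y_\sigma\leq d(\sigma,\rho)$, which gives the triangle inequality.

For each $\tau$, let $\Pr_G[\sigma;\tau]$ be proportional to $p-d(\sigma,\tau)$. These weights are nonnegative, positive at $\sigma=\tau$, and strictly decreasing in the distance, so $G$ is a $d$-monotone noise model. For $\tau=\sigma^*$, the weight of each $\sigma$ is exactly $y_\sigma$. ■ (Proof of Lemma 1)

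*Proof of Theorem 1.* Assume (b). Let $G$ be $d$-monotone and let $\sigma^*$ be the ground truth. Only $\sigma^*$ is at distance zero from $\sigma^*$, so it is the unique mode of $G(\sigma^*)$. Applying (1) to the functions $x_{\sigma^*}-x_\sigma$ for $\sigma\neq\sigma^*$ shows that, with probability tending to 1, it is also the unique mode of the sample. This gives (a).

Now assume (a), and let $x=x^\pi$ have unique mode $\sigma^*$. Let $K$ be any interior region adjacent to $x$, and let $q$ be the probability that $r$ gives to $\sigma^*$ on $K$. Since $r$ has no holes, it suffices to show that $q=1$.

**Step 1: Move into $K$.** Having unique mode $\sigma^*$ is a finite system of strict inequalities, so it holds in a neighborhood of $x$. By adjacency, some $y\in K\cap\mathcal{S}(x)$ has unique mode $\sigma^*$. Let $\pi_n$ consist of $n$ independent samples from $y$. By Lemma 1 and (a),

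$$\Pr[r(\pi_n)=\sigma^*]\to1.$$

**Step 2: The sample stays in $K$.** We have $x^{\pi_n}\in\mathcal{S}(x)$, because only rankings in the support of $y$ are sampled. A hyperplane that vanishes at $y$ vanishes on $K$, hence on $\mathcal{S}(x)$, and hence at $x^{\pi_n}$. By (1), with probability tending to 1, all other hyperplanes also have the same sign at $x^{\pi_n}$ as at $y$. Thus $\Pr[x^{\pi_n}\in K]\to1$, and so

$$\Pr[r(\pi_n)=\sigma^*]\to q.$$

Comparing the two limits gives $q=1$. ■ (Proof of Theorem 1)

## 4. One Counterexample for PM-c and PD-c Rules

CPS extend the scope of Theorem 1 by excluding two more families. A rule is *pairwise-majority consistent (PM-c)* if it outputs $\tau$ with probability 1 whenever, for all $a\succ_\tau b$, a strict majority of the votes rank $a$ above $b$. It is *position-dominance consistent (PD-c)* if it outputs $\tau$ with probability 1 whenever, for all $a\succ_\tau b$ and $1\leq k<m$, strictly more votes have $a$ than $b$ in their top $k$ positions.

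**Theorem 2** (CPS)**.** *If $m\geq3$, every PM-c rule and every PD-c rule fails to be monotone-robust with respect to some metric.*

The original proof uses one distribution for each family. We handle both at once, using the exchange argument familiar from the rearrangement inequality.

*Proof.* Let $\tau=a_1\succ\cdots\succ a_m$, and obtain $\sigma^*$ from $\tau$ by exchanging $a_1$ and $a_2$. Write $\sigma(a)$ for the position of $a$ in $\sigma$, and set $W(\sigma)=\sum_i i\cdot\sigma(a_i)$. If $i<j$ and $\sigma$ ranks $a_i$ above $a_j$, then exchanging the two lowers $W$ by

$$(j-i)\big(\sigma(a_j)-\sigma(a_i)\big)\geq1.\tag{2}$$

Hence $\tau$ maximizes $W$, and $W(\sigma^*)=W(\tau)-1$. Give each ranking $\sigma$ weight $W(\sigma)$, add $3/2$ to the weight of $\sigma^*$, and normalize. The resulting distribution $y$ has unique mode $\sigma^*$. By Lemma 1, $y=G(\sigma^*)$ for a noise model $G$ that is monotone with respect to some metric.

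Fix $i<j$. Let $E$ be either the set of rankings with $\sigma(a_i)<\sigma(a_j)$ or, for some $1\leq k<m$, the set of rankings with $\sigma(a_i)\leq k<\sigma(a_j)$. Its size is $m!/2$ or $k(m-k)(m-2)!$, respectively, so $|E|\geq2$. Let $E'$ be the image of $E$ under the exchange of $a_i$ and $a_j$. By (2), the sum of $W$ over $E$ exceeds its sum over $E'$ by at least $2>3/2$. Therefore the linear function

$$\sum_{\sigma\in E}x_\sigma-\sum_{\sigma\in E'}x_\sigma$$

is positive at $y$. By (1), with probability tending to 1, all these functions are positive on a sample from $y$. Their positivity is exactly the condition that forces a PM-c rule (first choice of $E$) or a PD-c rule (second choice) to output $\tau$, which is not the ground truth $\sigma^*$. ■ (Proof of Theorem 2)

## 5. Discussion

The proof of Theorem 1 is short because robustness is assumed for all monotone noise models, so each region can be tested with a model of its own. The argument also separates the roles of the hypotheses. Steps 1 and 2 never use the no holes property, and they show that any robust GSR returns the unique mode at every profile off its hyperplanes that has one. The no holes property serves only to carry this conclusion onto the hyperplanes. Whether particular voting rules have that property is a separate question, which CPS treat in their Theorem 2 and which we neither use nor revisit.
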